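# OPTIMAL REGULARITY OF SADDLE-POINTS FOR TWO COUPLED SIGNORINI PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider two-player quadratic games whose strategies are $H^1$ functions with non-negative boundary values, and whose equilibrium system has principal part $M\Delta$, where $M=\begin{pmatrix}1&p\\ q&1\end{pmatrix}$ and $pq<1$. The domain is smooth, the interior data are bounded and the boundary data are Lipschitz. In the zero-sum case the saddle-point is of class $C^{1,1/2}$ up to the boundary, in every dimension and for every strength of the coupling. For general $M$ the supremum of the Hölder exponents of the gradient is $\frac1\pi\arccos\sqrt{p^-q^-}$, and we determine exactly which $M$ give $C^{1,1/2}$ regularity. The main tool is a weighted inequality for functions with non-negative trace.

## Introduction.

Let $\Omega$ be a bounded open set in $\mathbb R^n$, $n\ge2$, and let $K=\{v\in H^1(\Omega): v\ge0 \text{ on }\partial\Omega\}$. Two players choose $v_1,v_2\in K$. The first minimizes and the second maximizes

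$$J(v_1,v_2)=\int_\Omega\big\{\alpha_1(|\nabla v_1|^2+v_1^2)-\alpha_2(|\nabla v_2|^2+v_2^2)-2\lambda\nabla v_1\cdot\nabla v_2-2v_1v_2\big\}-2L_1(v_1)+2L_2(v_2),\tag{0}$$

where $\alpha_i>0$, $\lambda\in\mathbb R$ and $L_i(v)=\int_\Omega f_iv+\int_{\partial\Omega}g_iv$. LEMAIRE [12, Example 3.1] showed that $J$ has a unique saddle-point, and that it solves two Signorini problems coupled through their normal derivatives. Its smoothness is not treated there.

For one player the optimal class is $C^{1,1/2}$ (ATHANASOPOULOS–CAFFARELLI [4]; see [10], [11] for variable coefficients). The same holds for the isotropic Lamé system (ANDERSSON [1], RÜLAND–SHI [14]), which has a single constraint and reduces to a scalar problem (SCHUMANN [15]). ARKHIPOVA and URAL'TSEVA [2], [3] studied diagonal systems with convex constraints on the boundary, and [6] treats two nonlocal membranes with a single ordering constraint. The game (0) has two constraints whose free boundaries may meet. Its system is not cooperative, and the quadratic form behind its Rellich identity is indefinite. Thus neither the comparison principle nor Almgren's frequency formula applies. To our knowledge its optimal regularity was unknown for every $\lambda\neq0$.

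We prove that the saddle-point is $C^{1,1/2}$ for all $\lambda$, when $\partial\Omega$ is smooth, $f$ is bounded and $g$ is Lipschitz. We also treat non-zero-sum games, for which this can fail (§ 1).

First we prove the weighted inequality (§ 2). It shows that the exponent $3/2$ already governs *subsolutions* of the Signorini problem, and in a zero-sum game one of the two players is such a subsolution. This yields every exponent below the optimal one (§ 3, 4). To reach $1/2$ we bound the growth of the other player by the loss of the first (§ 5, 6). Examples show that the results are sharp (§ 7).

Some ideas are borrowed. Weighted positivity goes back to Maz'ya; see EILERTSEN [9] for the fractional Laplacian, without a sign constraint. The decomposition in Lemma 2.1 is modelled on COLOMBO–SPOLAOR–VELICHKOV [7]. Reducing the dimension by counting slowly growing derivatives is in the spirit of [1]. The scales in § 4 are Pólya peaks [8].

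## § 1. The problem and the results.

### 1.1. Statement of the problem.

We assume that $\partial\Omega$ is $C^\infty$, that $f\in L^\infty(\Omega)^2$ and that $g\in C^{0,1}(\partial\Omega)^2$. Let $Z$ be a real $2\times2$ matrix, and put

$$M=\begin{pmatrix}1&p\\ q&1\end{pmatrix},\quad pq<1,\qquad \gamma=\sqrt{p^-q^-},\qquad \alpha^*=\frac1\pi\arccos\gamma,$$

where $p^-=\max(-p,0)$. We consider $u\in K\times K$ such that

$$\int_\Omega\nabla(Mu)_i\cdot\nabla(v-u_i)+(Zu)_i(v-u_i)\ \ge\ L_i(v-u_i),\qquad\forall v\in K,\ i=1,2.\tag{1.1}$$

These are the equilibrium conditions of a two-player quadratic game. After division by $\alpha_i$, the saddle-point of (0) solves (1.1) with $p=-\lambda/\alpha_1$ and $q=\lambda/\alpha_2$.

### 1.2. Results about regularity.

**THEOREM 1.1.** *Let $u$ solve (1.1).*

(i) *$u\in C^{1,\alpha}(\overline\Omega)$ for every $0<\alpha<\alpha^*$.*

(ii) *If $\max(p,q)>0$ or $p=q=0$, then $u\in C^{1,1/2}(\overline\Omega)$.*

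*These norms are at most $C(\|u\|_{H^1}+\|f\|_{L^\infty}+\|g\|_{C^{0,1}})$, where $C$ depends only on $\Omega$, $M$, $Z$ and the exponent.*

**COROLLARY 1.1.** *Under the assumptions of 1.1, the saddle-point of (0) belongs to $C^{1,1/2}(\overline\Omega)$ for all $\alpha_1,\alpha_2>0$ and all $\lambda\in\mathbb R$.*

**THEOREM 1.2.** *Suppose that $\partial\Omega$ contains an open piece of a hyperplane, and fix $M$ and $Z$. There is a solution, with $f$ bounded and $g=0$, which is not in $C^{1,\alpha}(\overline\Omega)$ for any $\alpha>\alpha^*$. If the condition in* (ii) *fails, there is such a solution which is not in $C^{1,1/2}(\overline\Omega)$.*

REMARK 1.1. When $p,q<0$, we do not decide whether the exponent $\alpha^*$ itself is attained.

### 1.3. Localization.

Multiplying $u_2$ by $1/s>0$ changes $(p,q)$ into $(sp,q/s)$, and the players can be exchanged. We may therefore assume one of the following:

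(A) $q\ge0$ and $|p+q|<2$, with $p=-q$ if $pq<0$;

(B) $p=q=-\gamma<0$.

In both cases $M\xi\cdot\xi\ge c|\xi|^2$.

We normalize the sum of norms in Theorem 1.1 to be $1$. We remove $g$ by subtracting a $C^{1,1}$ function with zero trace, and we use normal coordinates at a boundary point. Write $B_r^+=B_r\cap\{x_n>0\}$ and $B'_r=B_r\cap\{x_n=0\}$. Test functions vanish near the spherical boundary. Put

$$\nu_i(\varphi)=\int_{B_1^+}a\nabla u_i\cdot\nabla\varphi-F_i\varphi,\qquad \mu=M\nu.$$

Here $a$ is smooth, symmetric and uniformly elliptic, $a(0)=I$, $a_{jn}=0$ for $j<n$, and $|F|\le C(1+|u|)$. The functionals $\nu_i$ depend only on the trace of $\varphi$, and (1.1) becomes

$$u_i\ge0\ \text{ on }B'_1,\qquad\mu_i\ge0,\qquad\mu_i(\varphi u_i)=0\ \text{ for all smooth }\varphi.\tag{1.2}$$

If $a=I$ and $F=0$, we call $u$ a *model solution*. Adding a dummy variable, we assume $n\ge3$. We write

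$$\|v\|_r^2=r^{-n}\int_{B_r^+}\big(|v|^2+r^2|\nabla v|^2\big),\qquad N(r)=\|u\|_r,\qquad E(r)=\min_{L\text{ affine}}\|u-L\|_r.$$

We use the following known result ([4], [10], [11, Theorem 2 and § 5.1]). A solution $z$ of the scalar Signorini problem for $-\operatorname{div}(a\nabla z)=F$ in $B_1^+$ satisfies

$$\|z\|_{C^{1,1/2}(B^+_{1/2})}\le C(\|z\|_1+\|F\|_{L^\infty}).\tag{1.3}$$

The same estimate is classical for the homogeneous Dirichlet and Neumann conditions.

**LEMMA 1.1.** *Suppose that on $B_1'$ each index $i$ satisfies (1.2), or $u_i=0$, or $\mu_i=0$. If one of the last two conditions holds for some index, then $u$ satisfies (1.3).*

*Proof.* If $u_1=0$ on $B'_1$, then $u_2+qu_1$ has trace $u_2$ and conormal derivative $\mu_2$. If $\mu_1=0$, then $u_1+pu_2$ solves a Neumann problem and $\nu_2=\mu_2/(1-pq)$. In both cases two independent linear combinations of $u_1,u_2$ solve scalar problems. ∎

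## § 2. A weighted inequality for non-negative traces.

### 2.1. Notations.

Write $x=r\omega$ with $r=e^t$. Let $S_+$ be the upper unit half-sphere, $S=\partial S_+$, $\mathcal C=\mathbb R\times S_+$ and $\Sigma=\mathbb R\times S$. A dot denotes $\partial_t$. For functions on $S_+$, the symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(S_+)$. For $1<\kappa<2$ define on $H^1(\mathcal C)$

$$\mathcal B_\kappa(V,W)=\int_{\mathbb R^n_+}\nabla(r^\kappa V)\cdot\nabla(r^{2-n-\kappa}W)=\int_{\mathbb R}\big\{\langle\dot V,\dot W\rangle-(2\kappa+n-2)\langle\dot V,W\rangle+\mathcal A_\kappa(V,W)\big\}dt,$$

where $\mathcal A_\kappa(v,w)=\langle\nabla_\omega v,\nabla_\omega w\rangle-\kappa(\kappa+n-2)\langle v,w\rangle$. For $\chi=\chi(t)$,

$$\mathcal B_\kappa(\chi U,W)-\mathcal B_\kappa(U,\chi W)=\int\dot\chi\big\{\langle U,\dot W\rangle-\langle\dot U,W\rangle-(2\kappa+n-2)\langle U,W\rangle\big\}dt.\tag{2.1}$$

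The Dirichlet eigenvalues of $S_+$ are $j(j+n-2)$, $j\ge1$. By Fourier transform in $t$, the form $\mathcal B_\kappa$ therefore defines an isomorphism from $H^1_0(\mathcal C)$ onto its dual. Let $\varrho_\kappa(V)$ be the norm of $\mathcal B_\kappa(V,\cdot)$ on $H^1_0(\mathcal C)$.

Each $f\in H^{1/2}(\Sigma)$ has a unique extension $\mathcal Ef$ with $\varrho_\kappa(\mathcal Ef)=0$, and $\mathcal B_\kappa(\mathcal Ef,W)=(\mathcal T_\kappa f,W|_\Sigma)$. If $Y_l$ is a spherical harmonic of degree $l$ on $S$, then $\mathcal T_\kappa$ multiplies $e^{i\tau t}Y_l$ by $c_l(\kappa+i\tau)$, where

$$c_l(s)=2\,\Phi\Big(\frac{l+s+n-2}2\Big)\Phi\Big(\frac{l-s}2\Big),\qquad\Phi(z)=\frac{\Gamma(z+\frac12)}{\Gamma(z)}.$$

This is the classical formula $(-\Delta)^{1/2}(|x'|^sY_l)=c_l(s)|x'|^{s-1}Y_l$, continued analytically in $s$. Stirling's formula gives

$$|c_l(\kappa+i\tau)|\le C(1+l+|\tau|),\qquad\operatorname{Re}c_l(\kappa+i\tau)\ge c(l+|\tau|)-C.\tag{2.2}$$

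For non-integer $\kappa\in(0,2)$, let $T_\kappa:H^{1/2}(S)\to H^{-1/2}(S)$ be the isomorphism with multipliers $c_l(\kappa)$, and put $[f,g]_\kappa=(T_\kappa f,g)$. Thus $T_\kappa f$ is the outer normal derivative of the $\kappa$-homogeneous harmonic function with trace $f$. The multipliers are all positive, except $c_0$ when $\kappa<1$ and $c_1$ when $\kappa>1$.

For $\kappa=1+\alpha\in(1,2)$, let $\psi_\kappa(x_1,x_n)$ be the homogeneous harmonic function with trace $(x_1)_+^\kappa$. Its outer normal derivative is

$$\frac{\kappa}{\sin\pi\alpha}\big(\cos\pi\alpha\,(x_1)_+^\alpha+(x_1)_-^\alpha\big).\tag{2.3}$$

We omit the index $\kappa$ when it equals $3/2$. For functions on $S$, $\|\cdot\|$ is the $H^{1/2}(S)$ norm.

### 2.2. The homogeneous case.

For $e\in\mathbb R^{n-1}$ put $\phi_e(\omega)=|e|^{-1/2}(e\cdot\omega)_+^{3/2}$, with $\phi_0=0$. By (2.3), $T\phi_e=\frac32|e|^{1/2}(e\cdot\omega)_-^{1/2}\ge0$ and $[\phi_e,\phi_e]=0$. Let $e(f)=c\int_Sf\omega$, normalized so that $e(\phi_e)=e$. Since $c_1$ is the only negative multiplier, $[f,f]\ge c\|f\|^2$ whenever $e(f)=0$.

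**LEMMA 2.1.** *If $f\ge0$ and $e=e(f)$, then $[f,f]\ge c\|f-\phi_e\|^2+2[f,\phi_e]\ge0$.*

*Proof.* We have $[f,f]=[f-\phi_e,f-\phi_e]+2[f,\phi_e]$ and $e(f-\phi_e)=0$. ∎

### 2.3. The general case.

We pass to functions of $t$ by means of an average which preserves positivity:

$$\tilde V(t)=(\mathcal MV)(t)=\int_0^\infty e^{-s}V(t+\sqrt6\,s)\,ds.$$

The multiplier of $\mathcal M$ is $(1-i\sqrt6\tau)^{-1}$. Hence $\sqrt6\,\partial_t\tilde V=\tilde V-V$ and

$$\mathcal M^*\mathcal M+(1-\mathcal M)^*(1-\mathcal M)=1.\tag{2.4}$$

Put $m(\tau)=(1+6\tau^2)^{-1}$.

**LEMMA 2.2.** *For all $l$ and $\tau$,*
$$\operatorname{Re}c_l(\tfrac32+i\tau)\ge m(\tau)\,c_l(\tfrac32)+c\,(1-m(\tau))(1+l+|\tau|).$$

*Proof.* The function $c_l$ has simple poles at $s=l+1+2j$, $j\ge0$. The residues are $2\Phi(l+j+\frac{n-1}2)r_j$, where $r_j>0$, $r_0=1/\sqrt\pi$ and $r_1=3r_0/2$. Its other poles are the images of these under $s\mapsto2-n-s$, with opposite residues. Away from the poles $c_l(s)=O(|s|)$. Write the poles as $\frac32+a$. The Mittag-Leffler expansion gives

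$$\operatorname{Re}c_l(\tfrac32+i\tau)-c_l(\tfrac32)=\sum_a\frac{\operatorname{Res}_{3/2+a}c_l}{a}\,\frac{\tau^2}{a^2+\tau^2}.$$

All terms are non-negative, except that of the pole $s=1$ when $l=0$. Together with (2.2), this settles $l\ge2$.

Put $x=4\tau^2$, so that $1-m=3x/(2+3x)$. The function $\Phi$ increases on $(0,\infty)$. Since $\Gamma(\frac14)/\Gamma(\frac34)=2.958\ldots<3$, we have $\Phi(-\frac34)>1$ and $|\Phi(-\frac14)|<\frac34$.

For $l=1$, keep only the pole $s=2$:

$$\frac{\operatorname{Re}c_1(\frac32+i\tau)-c_1(\frac32)}{|c_1(\frac32)|}\ge\frac8{3\sqrt\pi}\,\frac x{1+x}\ge\frac{16}{9\sqrt\pi}(1-m).$$

For $l=0$, keep the poles $s=1$ and $s=3$:

$$1-\frac{\operatorname{Re}c_0(\frac32+i\tau)}{c_0(\frac32)}\le\frac2{\sqrt\pi}\Big(\frac x{1+x}-\frac x{2(9+x)}\Big)=\frac2{\sqrt\pi}\,\frac{34+53x+3x^2}{54+60x+6x^2}(1-m)\le\frac{53}{30\sqrt\pi}(1-m).$$

Now $\frac{53}{30}<\sqrt\pi<\frac{16}9$. This proves the lemma for bounded $\tau$, and (2.2) proves it for large $\tau$. ∎

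For $V$ with non-negative trace, put

$$D(V)=\|V-\tilde V\|_{H^1(\mathcal C)}^2+\int[\tilde V(t),\tilde V(t)]\,dt,$$

the bracket being applied to traces. Both terms are non-negative. The first controls $\dot V$ in $L^2(\mathcal C)$ and $\partial_t\tilde V$ in $H^1(\mathcal C)$.

**THEOREM 2.1.** *Let $V\in H^1(\mathcal C)$ have non-negative trace. Then*

(i) $\mathcal B(V,V)\ge cD(V)-C\varrho(V)^2$;

(ii) $\mathcal B_\kappa(V,V)\ge c_\kappa\|V\|_{H^1}^2-C_\kappa\varrho_\kappa(V)^2$ *for $1<\kappa<3/2$.*

*Proof.* Let $f$ be the trace, and write $V=V^h+V^0$ with $V^h=\mathcal Ef$. Then $\|V^0\|_{H^1}\le C\varrho_\kappa(V)$ and

$$\mathcal B_\kappa(V,V)=(\mathcal T_\kappa f,f)+2(2\kappa+n-2)\int\langle\dot V^h,V^0\rangle\,dt+\mathcal B_\kappa(V^0,V^0).$$

So it suffices to treat $V=V^h$.

(i) Lemma 2.2 and Plancherel's theorem give $(\mathcal Tf,f)\ge\int[\tilde f,\tilde f]\,dt+c\|f-\tilde f\|^2_{H^{1/2}(\Sigma)}$. The integral is non-negative by Lemma 2.1.

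(ii) By density we may take $0\le f\in C_c^\infty(\Sigma)$. Let $P$ be the Poisson integral of $r^\kappa f$. Then $r^\kappa\mathcal Ef=P-x_n\partial_nP(0)$, because this function is $O(r^2)$ at the origin and $O(r)$ at infinity.

Put $\alpha=\kappa-1$, $h=t-t'$, $f'=f(t',\omega')$ and $\Pi=2\cosh h-2\omega\cdot\omega'$. The singular integral formula for $(-\Delta)^{1/2}$ shows that $(\mathcal T_\kappa f,f)$ is a positive dimensional constant times

$$\iint_{\Sigma\times\Sigma}\Big\{\frac{e^{(1-\frac n2)h}f^2+e^{(\frac n2-1)h}f'^2-2\cosh((\alpha+\frac n2)h)ff'}{2\Pi^{n/2}}+\cosh(\alpha h)ff'\Big\}.\tag{2.5}$$

The same formula holds for $\alpha=\frac12$.

Let $\vartheta(h)=\cosh(\alpha h)/\cosh(h/2)$. By the product formula for $\cosh$, $\vartheta$ is a product of factors $(1+4\alpha^2bh^2)/(1+bh^2)$ with $b>0$. Each factor is completely monotone in $h^2$. By Bernstein's theorem, $\vartheta(h)=\int e^{-\beta h^2}d\mathsf p(\beta)$ for a probability measure $\mathsf p$ on $(0,\infty)$.

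Apply the inequality $(\mathcal Tf,f)\ge0$ to the functions $(4\beta/\pi)^{1/4}e^{-2\beta(t-a)^2}f$, and integrate with respect to $da\,d\mathsf p(\beta)$. This leaves $f^2$ and $f'^2$ unchanged and replaces $ff'$ by $\vartheta(h)ff'$. The integrals converge absolutely because $\vartheta$ is smooth. Subtracting the result from (2.5), we get

$$(\mathcal T_\kappa f,f)\ge c\iint\frac{\vartheta(h)\cosh(\frac{n+1}2h)-\cosh((\alpha+\frac n2)h)}{\Pi^{n/2}}\,ff'.$$

The kernel is positive for $h\ne0$, since $\log\cosh$ is strictly convex.

Let $I$ be a unit interval and $\eta>0$. By compactness and Fatou's lemma, for $f\ge0$ the quantity $\|f\|^2_{L^2(I\times S)}$ is at most $\eta\|f\|^2_{H^{1/2}(I\times S)}$ plus $C_\eta$ times this double integral over $(I\times S)^2$. Sum over $I$ and use (2.2). This gives $(\mathcal T_\kappa f,f)\ge c\|f\|^2_{H^{1/2}(\Sigma)}$. ∎

**THEOREM 2.2.** *Let $v$ be a scalar harmonic function in $\mathbb R^n_+$ with $\|v\|_r\le Cr^\kappa$ for all $r>0$, where $1<\kappa<3/2$. Suppose that its trace is non-negative, and that $\int\nabla v\cdot\nabla(\varphi v)\le0$ for all $0\le\varphi\in C_c^\infty(\mathbb R^n)$. Then $v=0$.*

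*Proof.* Put $U=r^{-\kappa}v$, $\chi=1/\cosh\varepsilon t$ and $V=\chi U\in H^1(\mathcal C)$. The expression (2.1) is at most $C\varepsilon\|V\|_{H^1}\|W\|_{H^1}$ in absolute value. Hence $\varrho_\kappa(V)\le C\varepsilon\|V\|_{H^1}$ and $\mathcal B_\kappa(V,V)\le C\varepsilon\|V\|_{H^1}^2$. For small $\varepsilon$, Theorem 2.1 (ii) gives $V=0$. ∎

## § 3. Model solutions.

### 3.1. Compactness.

**LEMMA 3.1.** *Let $u^k$ be model solutions in $B_1^+$ and let $L^k$ be affine, with $v^k=u^k-L^k$ bounded in $H^1(B_1^+)$. Then a subsequence of $v^k$ converges strongly in $H^1(B^+_{1/2})$ to some $v$. If $L^k\to L$, then $v+L$ is a model solution. If $|L^k|\to\infty$, then $v$ is $C^{1,1/2}$ up to the boundary near $0$.*

*Proof.* Let $v$ be a weak limit. Let $\ell_i^k$ be the trace of $L_i^k$, and let $b^k=-M\partial_nL^k$. Then $\mu_i[u^k]=\mu_i[v^k]+b_i^k\,dx'$, and the functionals $\mu_i[v^k]$ are bounded.

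By (1.2), $b_i^k$ is bounded below and $(\ell_i^k)^-$ is bounded in $L^2(B_1')$. Take a cut-off $\varphi\ge0$ supported in $B_{3/4}$. Along a subsequence, each index falls under one of three cases.

(a) *$\ell_i^k$ and $b_i^k$ converge.* Then $\mu_i[u^k](\varphi(u_i^k-v_i-\ell_i))\le0$, where $\ell_i=\lim\ell_i^k$.

(b) *$\ell^k_i\to\ell_i$ and $b_i^k\to\infty$.* Then $b_i^k\int_{B'_1}\varphi u_i^k=-\mu_i[v^k](\varphi(v_i^k+\ell_i^k))$ is bounded and non-negative. So $v_i+\ell_i=0$ on $B'_{3/4}$.

(c) *$\ell_i^k$ is unbounded.* Then $\ell_i^k\to+\infty$ uniformly on $B'_{3/4}$, and $\mu_i[u^k](\varphi\ell_i^k)=-\mu_i[u^k](\varphi v_i^k)=O(1+|b_i^k|)$. Since $\mu_i[u^k](\varphi)=b_i^k\int\varphi+O(1)$, the sequence $b_i^k$ is bounded and $\mu_i[u^k](\varphi)\to0$. Moreover, for smooth $\psi$ and large $k$,
$$\mu_i[u^k](\varphi(v_i^k-\psi))=-\mu_i[u^k](\varphi(\ell_i^k+\psi))\le0.$$

In each case $\limsup\mu_i[v^k](\varphi(v_i^k-v_i))\le0$; in (c), let $\psi$ tend to $v_i$. Summing over $i$ and using the coercivity of $M$, we obtain strong convergence.

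After adding a suitable affine function, $v$ satisfies (1.2) in case (a), the Dirichlet condition in case (b), and $\mu_i=0$ in case (c). If $|L^k|\to\infty$, then (b) or (c) occurs and Lemma 1.1 applies. ∎

### 3.2. Solutions in the half-space.

**PROPOSITION 3.1.** *Let $v\ne0$ be a model solution in $\mathbb R^n_+$ with $N(r)\le r^\rho$ for all $r>0$, where $\rho<1+\alpha^*$. Then $\inf_rE(r)/N(r)=0$.*

*Proof.* Suppose first that $\rho\le1$. The function $v_i^-$ is subharmonic, has zero trace and grows at most linearly. By the Phragmén–Lindelöf theorem, $v_i\ge-Cx_n$. The Herglotz representation then gives $v=\xi x_n+P$, where $\xi\in\mathbb R^2$ and $P$ is the Poisson integral of the trace. Thus $v(Rx)/R\to\xi x_n$ as $R\to\infty$, strongly by Lemma 3.1. If $\xi\ne0$ we are done. So for $\rho\le1$ we may assume $v\ge0$ in $\mathbb R^n_+$.

*Case* (A). We have $(1-pq)\nu_2=\mu_2-q\mu_1$. Therefore $\nu_2(w)\le0$ for every test function with $0\le w\le Cv_2$ on the boundary.

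If $\rho>1$, Theorem 2.2 gives $v_2=0$. Then $\nu_1=\mu_1$, and the same theorem gives $v_1=0$, which is excluded.

If $\rho\le1$, take $w=\varphi v_2/(v_2+\varepsilon)$ and let $\varepsilon\to0$. This gives $\nu_2\le0$. The same argument gives $\nu_1\le0$: use symmetry if $p\ge0$, and $\nu_1=\mu_1-p\nu_2$ if $p<0$. Hence $M\nu(\varphi)\cdot\nu(\varphi)\le0$ for $\varphi\ge0$, and so $\nu=0$. The even extension of $v$ is harmonic and non-negative, so it is constant.

*Case* (B). Here $v$ locally minimizes $\int M\nabla v\cdot\nabla v$, under a constraint which is preserved by inner variations and by positive multipliers. Almgren's formula therefore holds, with the proof of [5, Lemma 1]. It says that the logarithm of the spherical mean of $Mv\cdot v$ is convex and non-decreasing in $\log r$, and is affine only if $v$ is homogeneous. The two-sided growth bound forces $v$ to be homogeneous of degree $\rho\ge0$, and constant if $\rho=0$.

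Also $\nu=M^{-1}\mu\ge0$, so the even extension of $v$ is superharmonic. For $0<\rho\le1$ this is incompatible with $v\ge0$ and $v\neq 0$. It remains to exclude $\rho=1+\alpha$ with $0<\alpha<\alpha^*$.

Let $e,e'$ be tangential vectors. Difference quotients and the coercivity of $M$ give $\partial_ev\in H^1_{loc}$. On the boundary, for $h>0$, the negative part of $(v_i(\cdot+he)-v_i)/h$ is at most $v_i/h$. Hence $\mu_i(z)=0$ for $z=\varphi(\partial_ev_i)^-$ and $\varphi\ge0$.

The differentiable function $h\mapsto\mu_i(z(\cdot-he'))$ is non-negative and vanishes at $0$. So $(\partial_{e'}\mu_i)(z)=0$. Using also $-e$, and taking $\varphi$ radial, we obtain

$$[\partial_ev_i,\partial_{e'}(Mv)_i]_\alpha=0,\qquad i=1,2.$$

Consequently $G(e,e')=[\partial_ev_1,\partial_{e'}v_2]_\alpha$ is symmetric, and $v_\pm=v_1\pm v_2$ satisfy

$$[\partial_ev_\pm,\partial_{e'}v_\pm]_\alpha=2(\gamma\pm1)G(e,e'),\qquad[\partial_ev_+,\partial_{e'}v_-]_\alpha=0.$$

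The form $[\cdot,\cdot]_\alpha$ is non-degenerate and has exactly one negative direction. We claim that $v$ depends on only one tangential variable.

Suppose $G(e_0,e_0)\ne0$ for some $e_0$. Then one of $\partial_{e_0}v_\pm$ is a negative vector, and the form is positive definite on its orthogonal complement. If $G(e,e_0)=0$, both $\partial_ev_\pm$ lie in this complement. Their squares are opposite multiples of $G(e,e)$, so both vectors vanish.

Suppose instead $G=0$. Then all the derivatives lie on one isotropic line, so $\partial_ev_i=(\xi_i\cdot e)\phi$ for a single function $\phi$. If $\xi_1,\xi_2$ were independent, $\phi$ would be invariant under all tangential translations, hence zero. This proves the claim.

After a rotation, the trace of $v$ is $\xi(x_1)_+^\rho+\xi'(x_1)_-^\rho$ with $\xi,\xi'\in[0,\infty)^2$. By (2.3) and (1.2),

$$\cos\pi\alpha\,(M\xi\cdot\xi+M\xi'\cdot\xi')+2M\xi\cdot\xi'=0.$$

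In the metric $M$ the quadrant has opening $\arccos(-\gamma)$, so $2M\xi\cdot\xi'\ge-\gamma(M\xi\cdot\xi+M\xi'\cdot\xi')$. Therefore $\cos\pi\alpha\le\gamma$, which contradicts $\alpha<\alpha^*$. ∎

## § 4. Exponents below the optimal one.

Fix $1<\kappa<1+\alpha^*$.

**LEMMA 4.1.** *For every $\theta_1\in(0,\frac12)$ there is $\theta_0>0$ such that each model solution in $B_1^+$ satisfies $E(\theta)\le\theta^\kappa E(1)$ for some $\theta\in[\theta_0,\theta_1]$.*

*Proof.* (a) Fix $\kappa'\in(\kappa,\frac32)$ and a small $\theta_2$. There are $\varepsilon,\theta_3>0$ such that $E(1)\le\varepsilon N(1)$ implies $E(\theta)\le\theta^{\kappa'}E(1)$ for some $\theta\in[\theta_3,\theta_2]$. Otherwise, normalizing $E(1)=1$, Lemma 3.1 gives a $C^{1,1/2}$ limit with $E(\theta)\ge\theta^{\kappa'}$ for all small $\theta$, which is impossible.

After decreasing $\varepsilon$ we also have $N(\theta)\ge c\theta N(1)$, with $c$ depending only on $n$. If $\theta_2$ was chosen small enough, then $E(\theta)\le\varepsilon N(\theta)$ and we can iterate. So if $E(r)\le\varepsilon N(r)$ at one scale, then $\liminf_{r\to0}r^{-\kappa}E(r)=0$.

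(b) This lower limit is zero for every model solution. Suppose not. Then $E>\varepsilon N$ at all scales, and

$$\rho=\liminf_{r\to0}\frac{\log N(r)}{\log r}\in[-n/2,\kappa].$$

The function $\psi(t)=\log N(e^{-t})+\rho t$ satisfies $\limsup_{t\to\infty}\psi(t)/t=0$. Choose $T_k\ge k^2$ with $|\psi(T_k)|\le T_k/4k$, and let $t_k\ge0$ maximize $\psi(t)-|t-T_k|/k$. Then $t_k\to\infty$ and $\psi(t)\le\psi(t_k)+|t-t_k|/k$.

By Lemma 3.1, a subsequence of $u(e^{-t_k}x)/N(e^{-t_k})$ converges to a model solution in $\mathbb R^n_+$. The limit satisfies $N(1)=1$, $N(r)\le r^\rho$ and $E\ge\varepsilon N$. This contradicts Proposition 3.1.

(c) If the lemma were false, Lemma 3.1 would give a limit with $E(\theta)\ge\theta^\kappa$ for all small $\theta$. This limit is either $C^{1,1/2}$, or a model solution minus an affine function. Both are impossible. ∎

*Proof of Theorem 1.1* (i). Let $u$ solve (1.2) and let $L_r$ realize $E(r)$. Put

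$$y(r)=1+|L_r(0)|+|\nabla L_r|+C_1E(r)/r.$$

By the Lions–Stampacchia theorem [13], there is a model solution $\bar u$ in $B_r^+$ which equals $u$ on the spherical boundary. Adding the two variational inequalities gives $\|u-\bar u\|_r\le Cr^2y(r)$.

Choose $\theta_1$ with $\theta_1^{\kappa-1}\le\frac12$. Lemma 4.1 produces radii $r_{j+1}=\theta^{(j)}r_j$, with $\theta^{(j)}\in[\theta_0,\theta_1]$, such that

$$E(r_{j+1})\le(\theta^{(j)})^\kappa E(r_j)+Cr_j^2y(r_j).$$

The coefficients of $L_{r_{j+1}}-L_{r_j}$ are at most $CE(r_j)/r_j$. For $C_1$ large it follows that $y(r_{j+1})\le(1+Cr_j)y(r_j)$. So $y$ is bounded, and

$$E(r)\le C(r/R)^\kappa\big(E(R)+R^2\big),\qquad0<r\le R\le1.\tag{4.1}$$

This holds at every boundary point. Interior estimates and Campanato's criterion give $u\in C^{1,\kappa-1}(\overline\Omega)$. ∎

In particular $\nabla u$ and $F$ are bounded. The same argument at scale $r$ gives

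$$\sup_{B^+_{r/2}}\big(|u-L_r|+r|\nabla(u-L_r)|\big)\le C\big(E(r)+r^2\big).\tag{4.2}$$

## § 5. The interaction of the two players.

Throughout § 5 and § 6, the cylinder forms are taken with $\kappa=3/2$.

### 5.1. An inequality on the sphere.

If $e,e'$ make an angle $\delta$, integration in their plane gives

$$[\phi_e,\phi_{e'}]=|e||e'|\,j(\delta),\qquad j(\delta)=c\int_0^\delta\sin^{3/2}\theta\,\sin^{1/2}(\delta-\theta)\,d\theta.$$

Thus $j(\delta)\sim c'\delta^3$ as $\delta\to0$. What matters below is that this exponent exceeds $2$.

**LEMMA 5.1.** *For every $\eta>0$ there are $\theta,C_\eta>0$ with the following property. Let $f,f',g\in H^{1/2}(S)$ satisfy $f\ge0$, $f'\ge0$ and $Tg\ge0$. Put*
$$A=|e(f)|,\quad B=|e(f')|,\quad G=[f,f]+[g,f]+\|f-g\|^2,\quad G'=[f',f'].$$
*Then*
$$[f,f']\le\eta G+C_\eta\big(G'+[g,f']+B^2\,\mathbf 1_{\{B>\theta A\}}\big).$$

*Proof.* Put $X=[f,f']$ and $h=f-g$. We may assume $X>0$.

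If $B>\theta A$, Lemma 2.1 gives $X\le C(B/\theta+\sqrt G)(B+\sqrt{G'})$, which suffices. If $B=0$, then $X=[g,f']+[h,f']\le[g,f']+C\sqrt{GG'}$.

So let $0<b=B/A\le\theta$. Write $e=e(f)$ and $e'=e(f')$, and let $\delta$ be their angle.

(a) Put $\psi=\phi_{be}+\phi_{e'}-\phi_{be+e'}$, so that $e(\psi)=0$. Lemma 2.1, applied to $bf$, $f'$ and $bf+f'$, gives $\|\psi\|^2\le C(b^2G+bX+G')$. On the other hand,

$$[\psi,\psi]=B^2\big(2j(\delta)-8\cos(\delta/2)j(\delta/2)\big).$$

The last factor is asymptotic to $c'\delta^3$ at $0$. It is positive on $(0,\pi]$, because $\psi\ne0$ there. Hence

$$B^2\delta^3\le C(b^2G+bX+G').\tag{5.1}$$

(b) Let $s\ge1$, and suppose $s\theta\le\frac12$. Put $e_\pm=e\pm se'$ and $Y=s^3bB^2\delta^3$. The angles between $e$, $e_+$ and $e_-$ are at most $Csb\delta$, so the brackets between the corresponding profiles are at most $CY$.

The function $\psi'=\phi_{e_+}+\phi_{e_-}-2\phi_e$ has $e(\psi')=0$, and therefore $\|\psi'\|^2\le CY$. Since $[f,\phi_{e_-}]\ge0$, Lemma 2.1 gives

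$$[f,\phi_{e_+}]\le[f-\phi_e,\psi']+[\phi_e,\psi']+2[f,\phi_e]\le C(G+Y).$$

(c) We have

$$s[h,f']=[h,f+sf'-\phi_{e_+}]+[h,\phi_{e_+}]-[h,f].$$

By Lemma 2.1, the first term is at most $C\sqrt{G(G+sX+s^2G')}$. The second is at most $[f,\phi_{e_+}]$, because $Tg\ge0$. The third is at most $G$.

Since $X=[g,f']+[h,f']$, Young's inequality and (5.1) give

$$X\le2[g,f']+\frac Cs\,G+CsG'+Cs^2b\,(b^2G+bX+G').$$

Choose $s$ large, and then $\theta$ small. ∎

### 5.2. The inequality on the cylinder.

Let $\mathcal Q$ be the symmetric part of $\mathcal B$. Let $V_1,V_2\in H^1(\mathcal C)$ have non-negative traces, and suppose that

$$\mathcal B(V_i,W)=\sigma_i(W)+\mathcal R_i(W),\qquad\sigma_i\in H^{-1/2}(\Sigma),\quad\mathcal R_i\in H^1(\mathcal C)^*.$$

Put $P_{ij}=\sigma_i(V_j)$, $D_i=D(V_i)$ and $\bar D_i=D_i+\|\mathcal R_i\|^2$.

**PROPOSITION 5.1.** *For every $\eta>0$ there are $\Lambda,C_\eta>0$ such that, if $\sigma_1\ge0$,*
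$$\mathcal Q(V_1,V_2)\le\eta(P_{11}+\bar D_1)+C_\eta(P_{12}+\bar D_2+X),\qquad X=\int_{\{|V_1(t)|\le\Lambda|V_2(t)|\}}|V_2(t)|^2dt.$$

*Proof.* The operator $\mathcal M^*$ preserves positivity and maps $L^2(\mathbb R;H^1(S_+))$ into $H^1(\mathcal C)$. So for almost every $t$,

$$\mathcal A(\tilde V_i(t),w)=(\tilde\sigma_i(t),w)+z_i(t)(w),\qquad\forall w\in H^1(S_+).$$

Here $\tilde\sigma_1(t)\ge0$ and $z_i=\partial_t^2\tilde V_i+(n+1)\partial_t\tilde V_i+\mathcal M\mathcal R_i$. In the norm of $H^1(S_+)^*$ we have $\int\|z_i\|^2dt\le C\bar D_i$.

Let $f_i(t)$ be the trace of $\tilde V_i(t)$, and put $g(t)=T^{-1}\tilde\sigma_1(t)$. Then $\tilde V_i(t)$ differs from the $\mathcal A$-harmonic extension of $f_i(t)$ by an element of $H^1_0(S_+)$ of norm at most $C\|z_i\|$. Testing with $\mathcal A$-harmonic functions gives $\|f_1-g\|\le C\|z_1\|$. Using (2.4) we obtain

$$\mathcal Q(V_1,V_2)=\int[f_1,f_2]\,dt+O\big(\sqrt{\bar D_1\bar D_2}\big),\qquad\int[g,f_j]\,dt=P_{1j}+O\big(\sqrt{\bar D_1\bar D_j}\big).$$

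For the second formula, the error is $\sigma_1$ applied to $(1-\mathcal M)^*(V_j-\tilde V_j)$, and we substitute $\sigma_1=\mathcal B(V_1,\cdot)-\mathcal R_1$.

Apply Lemma 5.1 to $f_1,f_2,g$ and integrate in $t$. It remains to bound the integral of $B^2$ over the set where $B>\theta A$. Put

$$d_i^2=[f_i,f_i]+\|z_i\|^2+|V_i-\tilde V_i|^2,$$

so that $\int d_i^2\le C\bar D_i$. Lemma 2.1 gives $|V_1|\le C(A+d_1)$ and $B\le C(|V_2|+d_2)$.

Where $|V_1|\le\Lambda|V_2|$, we use the latter bound directly. Where $|V_1|>\Lambda|V_2|$ and $B>\theta A$, we get $B\le C\Lambda^{-1}(B/\theta+d_1)+Cd_2$. For $\Lambda$ large this gives $B\le Cd_1/\Lambda+Cd_2$. The proposition follows on taking $\Lambda$ large and using Young's inequality. ∎

## § 6. The exponent 1/2.

We now make the assumption of Theorem 1.1 (ii). By 1.3, either $p,q\ge0$ or $p=-q<0$. Let $u$ solve (1.2), and put $U=r^{-3/2}u$ for $t\le0$.

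### 6.1. Growth across scales.

**PROPOSITION 6.1.** *There are $\varepsilon,C>0$ such that, for $t_0\le t_*\le-1$,*
$$|U(t_*)|\le C\big(1+e^{-\varepsilon(t_*-t_0)}A_0\big),\qquad A_0^2=\int_{t_0-1}^{t_0}|U|^2dt.$$

*Proof.* (a) *Cut-off.* Let $t_1\in[t_*,-1]$ and $0<\varepsilon\le1$. Let $\zeta\ge0$ be a standard cut-off, equal to $1$ on $[t_0,t_1]$ and supported in $(t_0-1,t_1+1)$. Put

$$\chi=\frac{\zeta(t)}{1+e^{-\varepsilon(t-t_*)}},\qquad V_i=\chi U_i,\qquad\sigma_i(W)=\nu_i(r^{1/2-n}\chi W),$$

$$I_i=\int_{t_0}^{t_1}\chi\dot\chi\,|U_i|^2dt,\qquad H=1+e^{-2\varepsilon(t_*-t_0)}A_0^2+\int_{t_1}^{t_1+1}|U|^2dt.$$

We use the notation of 5.2. The remainder $\mathcal R_i(W)$ is the commutator (2.1) plus a term coming from $a-I$ and $F$. Since $\nabla u$ and $F$ are bounded, this term is at most

$$C\int_{-\infty}^0e^{t/2}\big(\|W\|_{H^1(S_+)}+|\dot W|\big)dt.\tag{6.1}$$

On $[t_0,t_1]$ we have $\dot\chi^2+\ddot\chi^2\le2\varepsilon\chi\dot\chi$. Integrating the term $\langle\dot U,W\rangle$ of (2.1) by parts, we get

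$$\varrho(V_i)^2\le\|\mathcal R_i\|^2\le C(\varepsilon I_i+H).$$

The function $\tilde V_j$ vanishes for $t\ge0$, so $\|\tilde V_j(t)\|^2_{H^1(S_+)}\le C|t|D_j$. Therefore (6.1) with $W=V_j$ is at most $C\sqrt{D_j}$. Symmetrizing (2.1) gives

$$\mathcal Q(V_i,V_j)=\tfrac12(P_{ij}+P_{ji})+\int\big(\dot\chi^2-(n+1)\chi\dot\chi\big)\langle U_i,U_j\rangle\,dt+O\big(\sqrt{D_i}+\sqrt{D_j}\big).\tag{6.2}$$

Take $i=j$ and use Theorem 2.1 (i). There is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,

$$c\,(D_i+I_i)\le P_{ii}+CH.\tag{6.3}$$

Also $\dot\chi\ge\varepsilon\chi/2$ on $[t_0,t_*]$. The Sobolev inequality on $[t_*-1,t_*]$ then gives

$$|U_i(t_*)|^2\le C_\varepsilon(D_i+I_i+H).\tag{6.4}$$

(b) *The second player.* Since $(1-pq)\nu_2=\mu_2-q\mu_1$, we have $P_{22}\le0$. Take $t_1=-1$ and $\varepsilon=\varepsilon_0$. Then (6.3) and (6.4) give

$$|U_2(t)|\le C_0(1+\beta(t)),\qquad\beta(t)=e^{-\varepsilon_0(t-t_0)}A_0,\qquad t_0\le t\le0.\tag{6.5}$$

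If $p\ge0$, the same holds for $U_1$ and the proof is complete.

(c) *The first player.* Let $p=-q<0$, and fix $\varepsilon=\varepsilon_0/2$. Now $(1+q^2)\nu_1=\mu_1+q\mu_2\ge0$. By (1.2),

$$P_{11}=qP_{21}\ge0,\qquad P_{22}=-qP_{12}\le0.$$

Because $q>0$, inequality (6.3) with $i=2$ gives

$$D_2+I_2+P_{12}\le CH.$$

Next, (6.2) with $(i,j)=(1,2)$ gives

$$P_{11}\le2q\,\mathcal Q(V_1,V_2)+C\big(\sqrt{I_1I_2}+H+\sqrt{D_1}\big).$$

By Proposition 5.1, it follows that

$$P_{11}\le C\eta(P_{11}+D_1+I_1)+C_\eta(H+X).$$

Fix $\eta$ small, which also fixes $\Lambda$, and use (6.3) with $i=1$. We obtain

$$D_1+I_1\le C(H+X),\tag{6.6}$$

with $C$ independent of $t_0$, $t_*$ and $t_1$.

We estimate $X$ by means of (6.5). The two cut-off intervals contribute at most $CH$. So does the set where $\beta\ge1$, since

$$\int_{t_0}^\infty e^{2\varepsilon(t-t_*)}\beta^2\,dt\le Ce^{-2\varepsilon(t_*-t_0)}A_0^2.$$

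At the remaining points of integration, $|U_2|\le2C_0$ and $|U_1|\le\Lambda_0:=2C_0\Lambda$. Moreover $\int_{-\infty}^{t_*}\chi^2\le C$. Hence

$$X\le CH+C\operatorname{meas}\{t\in[t_*,t_1]:|U_1(t)|\le\Lambda_0\}.$$

It remains to choose $t_1$. For a large constant $\Theta$, let $t_1$ be the smallest $t\in[t_*,-1]$ with $\max_{[t,t+1]}|U_1|\le\Theta$. The value $t=-1$ has this property.

On $[t_*,t_1]$ we have $\frac12\le\chi\le1$. So if $t\in[t_*,t_1-1]$ and $|U_1(t)|\le\Lambda_0$, then

$$\int_t^{t+1}|\dot V_1|^2\ge(\Theta/2-\Lambda_0)^2.$$

The measure above is therefore at most $1+CD_1/(\Theta/2-\Lambda_0)^2$. For $\Theta$ large, (6.6) gives $D_1+I_1\le CH$.

Finally, (6.5) and the choice of $t_1$ give $H\le C(1+e^{-2\varepsilon(t_*-t_0)}A_0^2)$. We conclude by (6.4). ∎

### 6.2. Proof of Theorem 1.1 (ii).

Put $\mathcal N(r)=r^{-3/2}N(r)$. Testing with $\varphi^2u$ gives the Caccioppoli inequality

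$$N(R)^2\le CR^{-n}\int_{B_{2R}^+}|u|^2+CR^4.$$

Together with Proposition 6.1 for $t_0=\log r$, this yields

$$\mathcal N(R)\le C\big(1+(r/R)^\varepsilon\mathcal N(r)\big),\qquad r\le R\le\tfrac12.$$

Here $\alpha^*=\frac12$, so (4.1) holds with $\kappa=(3-\varepsilon)/2$. Therefore

$$r^{-3/2}E(r)\le C(r/R)^{\varepsilon/2}\mathcal N(r)+C(R/r)^{\varepsilon/2}.$$

Choosing $R/r$ large, we obtain for every $\eta>0$

$$E(r)+r^2\le\eta N(r)+C_\eta r^{3/2},\qquad0<r\le1.\tag{6.7}$$

Fix a small $\eta$, and a constant $C_2$ larger than $C_\eta/\eta$ and than the a priori bound for $N(1)$. If $\mathcal N<C_2$ on $(0,1]$, then $E(r)\le C_2r^{3/2}$ for all $r$.

Otherwise let $r_0$ be the largest radius with $\mathcal N(r_0)=C_2$. By (6.7) and (4.2), the function $u(r_0x)/N(r_0)$ is within $C\eta$, in $C^1(B^+_{1/2})$, of an affine function $L$ with $\|L\|_1\ge\frac12$.

Let $\ell_i$ be the trace of $L_i$, and let $b=-M\partial_nL$. By (1.2), we have $\ell_i\ge-C\eta$ on $B'_{1/2}$ and $b_i\ge-C\eta$. For $\eta$ small, one of $\ell_1,\ell_2,b_1,b_2$ therefore exceeds a fixed positive constant on $B'_{1/4}$.

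Thus, for some $i$, either $u_i>0$ or $\mu_i>0$ on $B'_{r_0/4}$. It follows that $\mu_i=0$ or $u_i=0$ there. Lemma 1.1 gives $E(r)\le Cr^{3/2}$ for $r\le r_0$. For $r\ge r_0$ the same bound holds by the choice of $r_0$.

This estimate is uniform over boundary points. Interior estimates and Campanato's criterion give $u\in C^{1,1/2}(\overline\Omega)$. ∎

## § 7. Examples.

Each example is a Lipschitz model solution near $0$, as one checks by (2.3).

EXAMPLE 7.1. In case (A), take $u=(\psi_{3/2},0)$. Then $\mu_1=\frac32(x_1)_-^{1/2}$ and $\mu_2=q\mu_1\ge0$. The exponent $1/2$ cannot be improved.

EXAMPLE 7.2. In case (B), take $\kappa=1+\alpha^*$, $u_1=\psi_\kappa(x_1,x_n)$ and $u_2=\psi_\kappa(-x_1,x_n)$. Since $\cos\pi\alpha^*=\gamma$, the multipliers $\mu_1$ and $\mu_2$ are positive multiples of $(x_1)_-^{\alpha^*}$ and $(x_1)_+^{\alpha^*}$. The Hölder exponent of $\nabla u$ is exactly $\alpha^*<\frac12$.

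EXAMPLE 7.3. For $p<0=q$, take

$$u_1=\frac p\pi\,\partial_\kappa\psi_\kappa\big|_{\kappa=3/2},\qquad u_2=\psi_{3/2}(-x_1,x_n).$$

The trace of $u_1$ is $\frac p\pi(x_1)_+^{3/2}\log|x_1|$, and $\mu_1=\frac p\pi(x_1)_-^{1/2}\big(1+\frac32\log|x_1|\big)$. Both are non-negative near $0$. Thus $u$ is a model solution which is not $C^{1,1/2}$.

*Proof of Theorem 1.2.* Undo the normalization of 1.3, and place the appropriate example on the flat piece of $\partial\Omega$. Multiply it by a cut-off $\zeta\ge0$ which is even in $x_n$ and equal to $1$ near $0$. The boundary conditions are preserved, and $f=-M\Delta(\zeta u)+Z\zeta u$ is bounded. ∎

REMARK 7.1. Example 7.3 shows that a one-way coupling, however weak, destroys $C^{1,1/2}$ regularity when it is negative. By Theorem 1.1, any positive coupling in the other direction restores it. This is the role of $q>0$ in step (c) of Proposition 6.1.
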